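\documentclass[10pt, reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\eqd}{\stackrel{d}{=}}
\newcommand{\floor}[1]{\lfloor#1\rfloor}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\oS}{\overline{S}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{cond}[thm]{Condition}
\numberwithin{equation}{section}

\begin{document}

\title[A converse for partial sum and maxima processes]
{On the converse to joint weak convergence of partial sum and maxima processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
For a strictly stationary $\phi$--mixing sequence of nonnegative unbounded random variables we ask whether a limit law for the ratio of the sum to the maximum forces weak $M_1$ convergence of the joint partial sum and maxima process to an $\alpha$--stable L\'evy process and an extremal process. No regular variation is assumed. If the sums are centered at a finite mean and the limiting ratio is not identically zero, the answer is yes for every mixing rate, with $\alpha\in(1,2)$. If the sums are not centered and the limiting ratio has a finite critical order $\lambda$ of exponential moments, the answer is yes, with $\alpha\in(0,1)$, provided $\phi(m)<e^{-\lambda m}$ for some $m$. This rate is optimal up to a constant factor. There are sequences with $\phi(m)=O(e^{-\lambda m})$ whose ratio has the same limit as in the i.i.d.~case, while neither their sums nor their maxima have a nondegenerate limit under any affine normalization.
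\end{abstract}

\maketitle

\section{Introduction}

Let $(X_n)$ be a strictly stationary sequence of nonnegative random variables, and put $S_n=X_1+\ldots+X_n$ and $M_n=\max\{X_1,\ldots,X_n\}$, with $S_0=M_0=0$. If the $X_n$ are i.i.d.~and regularly varying with index $\alpha\in(0,1)\cup(1,2)$, then by Darling~\cite{Da52}
\begin{equation}\label{e:ratio}
R_n:=\frac{S_n-n\mu}{M_n}\dto R
\end{equation}
for a nondegenerate $R$, where $\mu=0$ for $\alpha<1$ and $\mu=\E X_1$ for $\alpha>1$. (A ratio with zero denominator is read as $0$.) This is one consequence of the convergence, due to Chow and Teugels~\cite{ChTe78}, of the process
\begin{equation}\label{e:Ln}
L_n(t)=(V_n(t),W_n(t))=\Big(\frac{S_{\floor{nt}}-\floor{nt}\mu}{a_n},\,\frac{M_{\floor{nt}}}{a_n}\Big),\qquad t\in[0,1].
\end{equation}
For i.i.d.~variables the two statements are in fact equivalent, because a nondegenerate limit in (\ref{e:ratio}) implies regular variation. This was shown by Breiman~\cite{Br65} for uncentered sums and by Bingham and Teugels~\cite{BiTe81} for centered sums. See also~\cite[Section 8.15]{BGT}, and Kevei and Mason~\cite{KeMa14} for subordinators.

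For dependent sequences, Krizmani\'c~\cite{Kr17} proved weak $M_1$ convergence of $L_n$ under joint regular variation and weak dependence conditions, building on~\cite{BKS,DaHs95}. Also under joint regular variation, Matsui, Mikosch and Wintenberger~\cite{MMW1,MMW2} studied the limits of ratios such as $R_n$. The converse results closest to this setting start from deterministically normalized quantities, namely maxima processes in~\cite{Kr16} and sums and maxima of i.i.d.~pairs in~\cite{HeSc}.

We ask whether (\ref{e:ratio}) alone gives back the functional limit theorem of~\cite{Kr17}. The i.i.d.~proofs use the fact that the law of $R_n$ is a functional of the marginal distribution. Under dependence there is a second unknown, the shape of the clusters of large values. It may vary with the scale, and it may compensate for irregularities of the tail.

Our main result, Theorem~\ref{t:main}, concerns $\phi$--mixing sequences of nonnegative unbounded variables. In the centered case, (\ref{e:ratio}) with $\PP(R\neq0)>0$ always implies weak $M_1$ convergence of $L_n$, for suitable $a_n$, to a limit of the kind found in~\cite{Kr17}. In the uncentered case the answer depends on
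$$\lambda(R)=\sup\{s\geq0:\E e^{sR}<\infty\}.$$
The implication holds if $\lambda=\lambda(R)$ is finite and $\phi(m)<e^{-\lambda m}$ for a single $m$. The index can then be read off from the relation $\PP(R>x)\sim\alpha^{-1}e^{-\lambda x}$, whatever the clusters are. By Theorem~\ref{t:counter}, the implication fails if we only require $\phi(m)=O(e^{-\lambda m})$, and this happens for every $\lambda\in(0,\infty)$. The reason is that Darling's law of index $\alpha<1$ is also the ratio limit of clustered sequences of every smaller index. Variables of both signs and the index $\alpha=1$ are not treated here.

Section~\ref{s:prelim} collects facts on mixing, on the limiting processes and on the topology. The converse theorem is proved in Section~\ref{s:main}. Section~\ref{s:ex} contains the examples, including those which show that the mixing rate is optimal.

\section{Preliminaries}\label{s:prelim}

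\subsection{The dependence condition}

For a strictly stationary sequence $(X_n)_{n\in\mathbb{Z}}$ and $m\geq1$ let
$$\phi(m)=\sup|\PP(B\,|\,A)-\PP(B)|,$$
where the supremum is over $A\in\sigma(X_i:i\leq0)$ with $\PP(A)>0$ and $B\in\sigma(X_i:i\geq m)$. The sequence is \emph{$\phi$--mixing} if $\phi(m)\to0$. The joint law of $j$ blocks of observations separated by gaps of length $l$ is within $j\phi(l)$, in total variation, of the product of its marginals.

We use the following stopping time argument of Hoffmann-J{\o}rgensen type (compare Peligrad~\cite{Pe85}). Let $\tau\geq1$ be a stopping time for $X_1,X_2,\ldots$ and fix $m,r\geq1$. Put $\tau_1=\tau$, and let $\tau_{j+1}$ be the index at which the same rule stops when it is applied to $X_{\tau_j+m},X_{\tau_j+m+1},\ldots$. Let $J$ be the number of $j$ with $\tau_j\leq r$, and let $p=\PP(\tau\leq r)$. Conditioning on the value of $\tau_j$ gives $\PP(J\geq j+1)\leq(p+\phi(m))\PP(J\geq j)$. Hence
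\begin{equation}\label{e:HJ}
\PP(J\geq j)\leq p\,(p+\phi(m))^{j-1},\qquad j\geq1.
\end{equation}
The set $\{1,\ldots,r\}$ is split in this way into $J$ groups of at most $m$ indices, starting at the $\tau_j$, and at most $J+1$ stretches on which the rule does not stop.

\subsection{The limiting processes}

Let $\alpha\in(0,1)\cup(1,2)$, and let $U\geq1$ be a random variable with $\E e^{\kappa U}<\infty$ for some $\kappa>0$. Take a Poisson process $\sum_i\delta_{(T_i,P_i)}$ on $[0,1]\times(0,\infty)$ with intensity $\rmd t\,\alpha x^{-\alpha-1}\rmd x$, marked by independent copies $U_i$ of $U$. Define
$$V(t)=\sum_{T_i\leq t}P_iU_i,\qquad W(t)=\bigvee_{T_i\leq t}P_i,$$
where for $\alpha>1$ the sum is compensated to have mean zero. Then $V$ is an $\alpha$--stable L\'evy process and $W$ is an extremal process. We write $L^{\alpha,U}=(V,W)$ and $R^{\alpha,U}=V(1)/W(1)$. Up to a scale factor and a linear drift, the limit in~\cite{Kr17} for nonnegative sequences has this form, with $U$ the sum of a cluster divided by its maximum.

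For $\operatorname{Re}s\geq-\kappa$ put $f(s)=\E e^{-sU}$ and
\begin{equation}\label{e:G}
G(s)=1+\frac{\alpha s\,\E U}{1-\alpha}+\int_0^1\big(1-f(sx)-sx\,\E U\big)\,\alpha x^{-\alpha-1}\,\rmd x.
\end{equation}
Formulas of the type (\ref{e:hybrid}) below are known from~\cite{ChTe78,Da52,MMW1}.

\begin{lem}\label{l:transform}
For $s\in i\RR$, $t\in(0,1]$ and $x>0$,
\begin{equation}\label{e:hybrid}
\E\big[e^{-sV(t)};\,W(t)\leq x\big]=e^{-tx^{-\alpha}G(sx)},\qquad \E e^{-sR^{\alpha,U}}=\frac{f(s)}{G(s)}.
\end{equation}
Moreover, $G$ is the only solution, analytic at the origin, of
\begin{equation}\label{e:ode}
sG'(s)=\alpha\,\big(G(s)-f(s)\big).
\end{equation}
\end{lem}

\begin{proof}
The first identity is the exponential formula for Poisson processes. Conditioning on the largest $P_i$ shows that the transform of $R^{\alpha,U}$ is $\int_0^\infty f(s)e^{-x^{-\alpha}G(s)}\alpha x^{-\alpha-1}\rmd x=f(s)/G(s)$. In terms of Taylor coefficients, (\ref{e:ode}) says that $G_j=\alpha f_j/(\alpha-j)$ for all $j\geq0$, and these are the coefficients of (\ref{e:G}).
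\end{proof}

For $\alpha<1$ the function $G-1$ is the Laplace exponent of a subordinator $\sigma$ with infinite L\'evy measure, whose jumps are the $P_iU_i$ with $P_i\leq1$. Let $\Gamma_a$ denote a gamma variable with shape $a$ and scale $1$. By (\ref{e:hybrid}),
\begin{equation}\label{e:repr}
R^{\alpha,U}\eqd U+\sigma(\Gamma_1),
\end{equation}
with $U$, $\sigma$ and $\Gamma_1$ independent.

\begin{lem}\label{l:tail}
Let $\alpha<1$ and suppose that $\lambda=\lambda(R^{\alpha,U})<\kappa$. Then $G(-\lambda)=0$, and $\PP(R^{\alpha,U}>x)\sim\alpha^{-1}e^{-\lambda x}$ as $x\to\infty$.
\end{lem}

\begin{proof}
For $0\leq s\leq\kappa$ we have $\E e^{s\sigma(\Gamma_1)}=\int_0^\infty e^{-tG(-s)}\rmd t$, and $G(-s)$ is continuous and decreasing in $s$. Hence $G(-\lambda)=0$. It follows that the measures $e^{\lambda y-t}\PP(\sigma(t)\in\rmd y)$ are the marginal laws of a subordinator $\tilde\sigma$ with $\E\tilde\sigma(1)=G'(-\lambda)$. Thus
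$$H(\rmd y):=e^{\lambda y}\,\PP(\sigma(\Gamma_1)\in\rmd y)=\sum_{j\geq1}\PP(\tilde\sigma(\Gamma_j)\in\rmd y)$$
is a renewal measure with an atomless step law of mean $G'(-\lambda)$. The function $z(x)=e^{\lambda x}\PP(U>x)$ is directly Riemann integrable on $\RR$, with integral $f(-\lambda)/\lambda$. By (\ref{e:repr}), the key renewal theorem and (\ref{e:ode}),
\[
e^{\lambda x}\,\PP(R^{\alpha,U}>x)=\int z(x-y)\,H(\rmd y)\to\frac{f(-\lambda)}{\lambda G'(-\lambda)}=\frac1\alpha.\qedhere
\]
\end{proof}

\subsection{The weak $M_1$ topology}\label{ss:M1}

The weak $M_1$ topology on $D([0,1],\RR^2)$ is the product of the $M_1$ topologies of the two coordinates (Whitt~\cite[Theorem 12.5.2]{Wh02}). For a real c\`adl\`ag function $x$ let
$$\omega^-_\delta(x)=\sup\{x(t)-x(t'):0\leq t\leq t'\leq(t+\delta)\wedge1\}.$$
This quantity dominates the $M_1$ oscillation of $x$. Also, on $[t,t+\delta]$ the function $x$ stays between $x(t)-\omega^-_\delta(x)$ and $x(t+\delta)+\omega^-_\delta(x)$, which controls its supremum and its behavior at the endpoints. Since $W_n$ is nondecreasing, the tightness criterion in~\cite[Theorem 12.12.3]{Wh02} shows that $L_n\dto L^{\alpha,U}$ in the weak $M_1$ topology as soon as the finite-dimensional distributions converge and
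\begin{equation}\label{e:tight}
\lim_{\delta\to0}\limsup_{n\to\infty}\PP(\omega^-_\delta(V_n)>\epsilon)=0\qquad\text{for all }\epsilon>0.
\end{equation}

\section{From the ratio to functional convergence of $L_n$}\label{s:main}

Throughout this section $(X_n)$ is strictly stationary, nonnegative and $\phi$--mixing, and $X_1$ is unbounded. By ergodicity $M_n\to\infty$ almost surely. We assume that one of the following two conditions holds, with $R$ a real random variable.

\begin{cond}\label{c:unc}
$\mu=0$ and $R_n\dto R$.
\end{cond}

\begin{cond}\label{c:cen}
$\mu=\E X_1<\infty$, $R_n\dto R$ and $\PP(R\neq0)>0$.
\end{cond}

We write
$$\oS_n=S_n-n\mu,\qquad \Delta_n=\max_{0\leq i\leq j\leq n}(\oS_i-\oS_j),\qquad d_n=\E\Delta_n.$$
The letters $c$ and $C$ denote positive constants that may change from line to line.

\subsection{Downward fluctuations}

Under Condition~\ref{c:unc} we have $\Delta_n=0$. In the centered case we have to exclude that a large observation is cancelled by a long run of small ones.

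\begin{lem}\label{l:down}
Under Condition~\ref{c:cen} there are $c,\gamma>0$ and $n_0$ such that, for $n\geq r\geq n_0$ and $y\geq0$,
\begin{equation}\label{e:down}
\PP(\Delta_n>yd_n)\leq c^{-1}e^{-cy},\qquad d_n\geq c\,(n/r)^\gamma d_r,\qquad \PP(M_n>cd_n)\geq c.
\end{equation}
\end{lem}

\begin{proof}
Let $\nu_n=\E|\oS_n|=2\E\oS_n^{\,-}\leq2d_n$. Since $M_n\to\infty$ and $\PP(R\neq0)>0$, we have $\nu_n\to\infty$. Apply (\ref{e:HJ}) on $\{1,\ldots,n\}$, with $m$ such that $\phi(m)\leq1/4$ and with $\tau=\min\{i:\Delta_i>4d_n\}$. Then $p\leq1/4$, so $\PP(J\geq j)\leq2^{-j}$. Every increment of $\oS$ is at least $-\mu$, and therefore $\Delta_n\leq4d_n(J+1)+Jm\mu$. This gives the first inequality.

Fix an integer $K\geq2$. Let $B_i=\oS_{in}-\oS_{(i-1)n}$ for $i\leq K$, and let $B_i^*$ be independent copies of $\oS_n$, independent of $(X_j)$. We claim that, for every $h$ which is $1$--Lipschitz in each variable,
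\begin{equation}\label{e:swap}
\E h(B_1,\ldots,B_K)-\E h(B_1^*,\ldots,B_K^*)=o(\nu_n).
\end{equation}
To see this, delete the last $l$ terms of every block in both expectations, at a cost of at most $4Kl\mu$. Then replace the shortened $B_i$ by $B_i^*$ in the order $i=1,\ldots,K$. At step $i$ we may subtract from $h$ its value with the $i$th variable set to zero, and what remains is bounded by the modulus of that variable. Given $B_i$, the law of $(B_{i+1},\ldots,B_K)$ is almost surely within $\phi(l)$ of its unconditional law. So the step costs at most $2\phi(l)(\nu_n+2l\mu)$. Letting $n\to\infty$ and then $l\to\infty$ proves (\ref{e:swap}).

The inequalities of Marcinkiewicz--Zygmund and Doob for independent centered variables give, with absolute constants,
$$\E\Big|\sum_{i\leq K}B_i^*\Big|\geq c\,\E\Big(\sum_{i\leq K}B_i^{*2}\Big)^{1/2}\geq c\sqrt K\,\nu_n,\qquad \E\max_{j\leq K}\Big|\sum_{i\leq j}B_i^*\Big|\leq C\,\E\Big|\sum_{i\leq K}B_i^*\Big|.$$
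Further, $\Delta_{Kn}\leq2\max_{j\leq K}|\oS_{jn}|+2\max_{i\leq K}\Delta_n^{(i)}$, where $\Delta_n^{(i)}\eqd\Delta_n$ is computed within the $i$th block. By (\ref{e:swap}) and the first inequality in (\ref{e:down}), for all large $n$,
$$\nu_{Kn}\geq c\sqrt K\,\nu_n,\qquad d_{Kn}\leq C\nu_{Kn}+Cd_n\log K,$$
where $c$ and $C$ do not depend on $K$. The sequences $(\nu_n)$ and $(d_n)$ have bounded increments. We can therefore fix $K$ so that, for all large $N$ and $n=\floor{N/K}$,
$$\nu_N\geq2\nu_n,\qquad \frac{d_N}{\nu_N}\leq C+\frac12\,\frac{d_n}{\nu_n}.$$
Iterating the second relation yields $d_N\leq C\nu_N$. Iterating the first, and using that $(d_n)$ is nondecreasing, then yields the second inequality in (\ref{e:down}), with $\gamma=\log2/\log K$.

Finally, $\E\oS_n^{\,-}\geq cd_n$ and $\E(\oS_n^{\,-})^2\leq\E\Delta_n^2\leq Cd_n^2$. By the Paley--Zygmund inequality $\PP(\oS_n<-cd_n)\geq c$. Since $(R_n)$ is tight and $\PP(M_n=0)\to0$, the third inequality follows with a smaller $c$.
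\end{proof}

\subsection{Independent blocks}

Take $j$ independent copies of $(\oS_r,M_r)$, and let $R_{j,r}$ be the sum of their first coordinates divided by the maximum of their second coordinates. For fixed $j$ we have $R_{j,r}\dto R$ as $r\to\infty$. Indeed, split the first $j(r+l)$ observations into $j$ blocks of length $r$ and $j$ gaps of length $l$. Since $M_r\to\infty$, removing the gaps changes $R_{j(r+l)}$ by $o_{\PP}(1)$. The blocks are independent up to an error $j\phi(l)$, and $l$ is arbitrary.

Choose $b_n\to\infty$ with $\PP(M_{\floor{\sqrt n}}>b_n)\to1$. By a diagonal argument there are integers $k=k_n\to\infty$ and $l=l_n\geq1$, growing slowly, such that $r=r_n:=\floor{n/k}-l\geq\sqrt n$ for large $n$,
\begin{equation}\label{e:gaps}
k\phi(l)\to0,\qquad kl\,\PP\big(X_1+\mu>\sqrt{b_n}/(kl)\big)\to0,
\end{equation}
and the L\'evy distance between the laws of $R_{j,r}$ and $R$ tends to zero uniformly in $1\leq j\leq k^2$. Let $R^*_{n,t}$ be the ratio built in the same way from a Poisson number of copies with mean $tk$. Then
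\begin{equation}\label{e:poisson}
R^*_{n,t}\dto R\qquad\text{for every }t>0.
\end{equation}

Write $(Y,M)=(\oS_r,M_r)$. On an enlarged probability space we have $M=Q_n(\xi)$, where the rank $\xi$ is uniform on $(0,k)$ and $Q_n$ is nonincreasing. For large $n$ we have $Q_n>b_n$ on $(0,k/2]$. Our normalizing constants are
$$a_n=Q_n(1).$$
For $0<u\leq k/2$ define the entire functions
$$F_n(u,s)=k\,\E\big[e^{-sY/M};\,\xi\leq u\big],\qquad G_n(u,s)=u+k\,\E\big[1-e^{-sY/Q_n(u)};\,\xi>u\big].$$
Directly from the definition, for $u<u'$,
\begin{equation}\label{e:kin}
G_n\Big(u',s\,\frac{Q_n(u')}{Q_n(u)}\Big)-G_n(u,s)=k\,\E\big[e^{-sY/Q_n(u)};\,u<\xi\leq u'\big].
\end{equation}
Conditioning on the smallest rank in the Poisson sample gives, for $s\in i\RR$,
\begin{equation}\label{e:mecke}
\E e^{-sR^*_{n,t}}=\int_0^{k/2}te^{-tG_n(u,s)}\,F_n(\rmd u,s)+O(e^{-tk/2}).
\end{equation}

Now fix $m\geq1$ and $\kappa>0$ with
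\begin{equation}\label{e:kappa}
\phi(m)\,e^{\kappa m}<1,
\end{equation}
and let $\Omega=\{s\in\mathbb{C}:\operatorname{Re}s>-\kappa\}$.

\begin{lem}\label{l:bounds}
Let $u_n\to u\in(0,\infty)$ and $x=Q_n(u_n)$. Then, for all $\eta,\delta>0$,
\begin{equation}\label{e:negl}
k\,\E\big[e^{\eta\Delta_r/x};\,\Delta_r>\delta x\big]\to0,\qquad \limsup_{n\to\infty}k\,\PP(|Y|>\delta x)\leq C_\delta u,
\end{equation}
and for every compact subset $\mathcal K$ of the closure of $\Omega$,
\begin{equation}\label{e:bound}
\limsup_{n\to\infty}\,\sup_{s\in\mathcal K}\big(|F_n(u_n,s)|+|G_n(u_n,s)|\big)\leq C_{\mathcal K}\,u.
\end{equation}
The constants $C_\delta$ and $C_{\mathcal K}$ do not depend on $u$.
\end{lem}

\begin{proof}
The first relation in (\ref{e:negl}) needs a proof only under Condition~\ref{c:cen}. Put $r'=r\floor{\sqrt k}$. By (\ref{e:down}),
$$k\,\PP(M>cd_{r'})\geq\sqrt k\,\PP(M_{r'}>cd_{r'})\to\infty,$$
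whereas $k\PP(M>x)\leq u_n$. Hence eventually $x>cd_{r'}$, and so $x/d_r\geq ck^{\gamma/2}$. The exponential bound in (\ref{e:down}) now gives the claim.

Next take $t=1/u$, and condition the Poisson sample on having no rank in $(0,u_n]$. This event has probability tending to $e^{-1}$. On it, the total sum divided by $x$ is at most $|R^*_{n,t}|$ in modulus, unless the maximum is zero, which has vanishing probability. The conditional transform of this normalized sum is $\exp\{-(G_n(u_n,s)-u_n)/u\}$. By (\ref{e:poisson}) there is $z_0>0$, depending only on the law of $R$, such that for large $n$ the transform is within $1/2$ of $1$ at all $s=iz$ with $|z|\leq z_0$. Put $\Lambda_n=k\PP(Y/x\in\cdot\,,\,\xi>u_n)$. Taking the continuous logarithm we get
$$\Big|\int(1-e^{-izy})\,\Lambda_n(\rmd y)\Big|\leq u,\qquad|z|\leq z_0.$$
Averaging the real part over $z$, and taking the imaginary part at $z_0$, we obtain
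\begin{equation}\label{e:levy}
\int(y^2\wedge1)\,\Lambda_n(\rmd y)\leq Cu,\qquad\Big|\int\sin(z_0y)\,\Lambda_n(\rmd y)\Big|\leq u.
\end{equation}
This implies the second relation in (\ref{e:negl}).

Choose $\delta>0$ with $\phi(m)e^{\kappa(m+\delta)}<1$, and apply (\ref{e:HJ}) with $\tau=\min\{i:\oS_i>\delta x\}$. If $\tau\leq r$ then $Y+\Delta_r>\delta x$. So (\ref{e:negl}) gives $kp\leq Cu$ for large $n$, and in particular $p\to0$. Moreover,
\begin{equation}\label{e:YJ}
Y\leq(J+1)\delta x+JmM.
\end{equation}
Consequently, for large $n$,
$$k\,\E\big[e^{\kappa Y^+/(M\vee x)};\,J\geq1\big]\leq kp\,e^{\kappa\delta}\sum_{j\geq1}e^{\kappa(m+\delta)j}(p+\phi(m))^{j-1}\leq Cu.$$
The event $A=\{\xi\leq u_n\}\cup\{|Y|>x\}$ satisfies $k\PP(A)\leq Cu$. We have $Y\leq\delta x$ on $\{J=0\}$, and always $Y\geq-\Delta_r$. The last display and (\ref{e:negl}) therefore show that
$$\sup_{s\in\mathcal K}k\,\E\big[|e^{-sY/(M\vee x)}|;\,A\big]\leq Cu.$$
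This bounds $F_n$ and the part of $G_n$ which comes from $|y|>1$. For $|y|\leq1$ use (\ref{e:levy}) and the inequality $|1-e^{-sy}-s\sin(z_0y)/z_0|\leq Cy^2$.
\end{proof}

Let $\rho_n=k\,\PP((\xi,Y/M)\in\cdot\,)$ and $\psi(s)=\E e^{-sR}$. The next lemma turns (\ref{e:ratio}) into an identity which holds at each rank separately.

\begin{lem}\label{l:identity}
Every subsequence contains a further subsequence along which the following statements hold.
\begin{itemize}
\item[(i)] On each strip $(0,u]\times\RR$, the measures $\rho_n$ converge weakly to $\rmd v\,\rho(v,\rmd y)$, where the $\rho(v,\cdot)$ are probability measures on $[1,\infty)$. With $f(v,s)=\int e^{-sy}\rho(v,\rmd y)$, we have $F_n(u,s)\to F(u,s):=\int_0^uf(v,s)\,\rmd v$ for $s\in\Omega$, and $F(u,-\kappa)\leq Cu$.
\item[(ii)] For each $u>0$, $G_n(u,\cdot)$ converges locally uniformly on $\Omega$ to a function $G(u,\cdot)$, and $|G(u,s)|\leq C_{\mathcal K}u$ on compact sets $\mathcal K\subset\Omega$. This function is concave on $(-\kappa,\infty)$, and $G(u,0)=u$. Further, $\partial_sG(u,0)\geq0$ under Condition~\ref{c:unc}, and $\partial_sG(u,0)\leq-u$ under Condition~\ref{c:cen}.
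\item[(iii)] $\psi$ is finite near the origin and extends meromorphically to $\Omega$, where
\begin{equation}\label{e:identity}
F(u,s)=\psi(s)\,G(u,s)\qquad\text{for all }u>0.
\end{equation}
\end{itemize}
\end{lem}

\begin{proof}
The first marginal of $\rho_n$ is the Lebesgue measure on $(0,k)$. The bound (\ref{e:bound}) gives tightness on strips and uniform integrability of $e^{-sy}$ for $s\in\Omega$, and Fatou's lemma gives the bound at $-\kappa$. Splitting a block at its largest observation, we see that
\begin{equation}\label{e:lower}
Y\geq M-\mu-2\Delta_r.
\end{equation}
By (\ref{e:negl}) and $Q_n(u)\to\infty$, every limit of $\rho_n$ is thus carried by $\{y\geq1\}$. This proves (i).

Under Condition~\ref{c:unc}, $G_n(u,\cdot)$ is nondecreasing on $\RR$, and we put $I=(0,s_0)$ with any $s_0>0$. Under Condition~\ref{c:cen} we have $\E Y=0$. So by (\ref{e:lower}) and (\ref{e:negl}),
$$\partial_sG_n(u,0)=-\frac{k\,\E[Y;\,\xi\leq u]}{Q_n(u)}\leq-u+o(1),$$
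locally uniformly in $u>0$. By (\ref{e:bound}) and Cauchy's estimate, $|\partial_s^2G_n(u,s)|\leq Cu$ near $s=0$ for large $n$. Hence there is $s_0\in(0,\kappa)$, independent of $u$, such that $G_n(u,\cdot)$ is decreasing on $[-s_0,0]$ for large $n$, locally uniformly in $u$. In this case put $I=(-s_0,0)$.

In both cases $G_n(u',qs)\leq G_n(u',s)$ for $s\in I$ and $q\in[0,1]$. Thus, for $u<u'$ in a compact subset of $(0,\infty)$ and $n$ large, (\ref{e:kin}) yields
\begin{equation}\label{e:mono}
G_n(u',s)-G_n(u,s)\geq\int_{(u,u']\times\RR}e^{-|sy|}\,\rho_n(\rmd v,\rmd y),\qquad s\in I.
\end{equation}
Apply Helly's theorem in $u$ for every rational $s\in I$, and then Vitali's theorem in $s$. This gives the convergence in (ii), and the other properties in (ii) are inherited from $G_n$. By (\ref{e:mono}) and (i), $G(\cdot,s)$ is strictly increasing for each $s\in I$.

For $s\in i\RR$ the densities of $F_n(\rmd u,s)$ are bounded by $1$, so they converge weak$^*$ in $L^\infty$ to $f(\cdot,s)$. Since also $|e^{-tG_n(u,s)}|\leq e^{-tu}$, we can pass to the limit in (\ref{e:mecke}) and get
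\begin{equation}\label{e:mix}
\psi(s)=\int_0^\infty te^{-tG(u,s)}f(u,s)\,\rmd u,\qquad t>0.
\end{equation}
By (ii) and Cauchy's estimate we can decrease $s_0$ so that $s_0<\kappa$ and $|G(u,s)-u|\leq u/2$ for all $u>0$ and $|s|<s_0$. In view of $F(u,-\kappa)\leq Cu$, the right-hand side of (\ref{e:mix}) is then analytic in this disc. So the characteristic function of $R$ is analytic, $\psi$ is finite in the disc, and (\ref{e:mix}) holds there.

Fix $s\in I$ and divide (\ref{e:mix}) by $t$. By uniqueness of Laplace transforms, the image of $f(u,s)\,\rmd u$ under $G(\cdot,s)$ is $\psi(s)$ times the Lebesgue measure on $(0,\infty)$. The preimage of $(0,G(u,s)]$ is $(0,u]$, which proves (\ref{e:identity}) for $s\in I$. Hence $F(1,\cdot)/G(1,\cdot)$ is a meromorphic extension of $\psi$, and (\ref{e:identity}) extends to $\Omega$ by the identity theorem.
\end{proof}

\subsection{Main theorem}

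Identity (\ref{e:identity}) by itself does not determine an index, as Example~\ref{ex:many} will show. The index is determined by a real pole of $\psi$ inside $\Omega$. In the centered case such a pole always exists, and in the uncentered case the mixing rate provides it.

\begin{thm}\label{t:main}
Let $(X_n)$ be a strictly stationary $\phi$--mixing sequence of nonnegative unbounded random variables. Suppose that one of the following holds.
\begin{itemize}
\item[(a)] $S_n/M_n\dto R$, where $\lambda=\lambda(R)<\infty$, and $\phi(m)<e^{-\lambda m}$ for some $m\geq1$. In this case put $\mu=0$.
\item[(b)] $\mu=\E X_1<\infty$ and $(S_n-n\mu)/M_n\dto R$, where $\PP(R\neq0)>0$.
\end{itemize}
Then there are constants $a_n\to\infty$, an index $\alpha$, and a random variable $U\geq1$ with a finite exponential moment, such that the process in (\ref{e:Ln}) satisfies
$$L_n\dto L^{\alpha,U}\qquad\text{as }n\to\infty$$
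in $D([0,1],\RR^2)$ with the weak $M_1$ topology. Both $\alpha$ and the law of $U$ are determined by the law of $R$. In case (a), $\alpha\in(0,1)$ and $\PP(R>x)\sim\alpha^{-1}e^{-\lambda x}$ as $x\to\infty$. In case (b), $\alpha\in(1,2)$ and $\PP(R<0)=1/\alpha$.
\end{thm}

\begin{proof}
Choose $m$ and $\kappa$ as in (\ref{e:kappa}), with $\kappa>\lambda$ in case (a). In Steps 1--3 we work along a subsequence given by Lemma~\ref{l:identity}.

\emph{Step 1: the pole.} The function $G(1,\cdot)$ has a real zero $s_*\in\Omega$. In case (a) we take $s_*=-\lambda$. Indeed, by Landau's theorem the abscissa of convergence of the Laplace transform of a positive measure is a singular point~\cite[Chapter II, Theorem 5b]{Wi41}, so (\ref{e:identity}) forces $G(1,-\lambda)=0$. In case (b), $G(1,\cdot)$ is concave with a negative derivative at $0$, and we take its unique positive zero.

By concavity, $-s_*\,\partial_sG(1,s_*)\geq G(1,0)=1$. Since $F(1,s_*)>0$, the function $g=1/\psi$ is analytic near $s_*$ and has a simple zero there, and
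\begin{equation}\label{e:alpha}
\alpha:=-s_*\,g'(s_*)>0.
\end{equation}
By (\ref{e:identity}), $G(u,\cdot)=gF(u,\cdot)$ near $s_*$. In particular $G(u,s_*)=0$ for all $u>0$.

\emph{Step 2: the quantiles.} Let $u<u'$, and let $q\in[0,1]$ be a limit point of $Q_n(u')/Q_n(u)$. On $\{u<\xi\leq u'\}$ we have $e^{-s_*Y/Q_n(u)}\leq1+e^{-s_*Y/M}$. So concavity and (\ref{e:kin}) give
$$(1-q)u'\leq G(u',qs_*)\leq\int_u^{u'}(1+f(v,s_*))\,\rmd v.$$
Subdivide $[u,u']$ into intervals so short that $q\geq1/2$ on each of them, and use $-\log q\leq2(1-q)$. It follows that
$$\limsup_{n\to\infty}\log\frac{Q_n(u)}{Q_n(u')}\leq\frac2u\int_u^{u'}(1+f(v,s_*))\,\rmd v.$$
By Helly's theorem, along a further subsequence, $Q_n/a_n$ converges locally uniformly on $(0,\infty)$ to a positive, locally absolutely continuous function $Q$ with $Q(1)=1$. In the limit, (\ref{e:kin}) becomes
\begin{equation}\label{e:kinlim}
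G\Big(u',s\,\frac{Q(u')}{Q(u)}\Big)-G(u,s)=\int_u^{u'}f\Big(v,s\,\frac{Q(v)}{Q(u)}\Big)\,\rmd v,\qquad s\in\Omega.
\end{equation}

Take a small closed disc around $s_*$. Since $|f(v,s)|\leq f(v,-\kappa)$, the map $v\mapsto f(v,\cdot)$ is locally Bochner integrable with values in the continuous functions on this disc. Almost every $u$ is a Lebesgue point of this map and a point of differentiability of $Q$. At such $u$ we have $\partial_uG=gf$. Dividing (\ref{e:kinlim}) by $u'-u$ and letting $u'\downarrow u$, we obtain, for all $s$ inside the disc,
\begin{equation}\label{e:pde}
(1-g(s))\,f(u,s)=s\,\partial_sG(u,s)\,\frac{Q'(u)}{Q(u)}.
\end{equation}

\emph{Step 3: rigidity.} Put $w=Q^{-\alpha}$. At $s=s_*$, equation (\ref{e:pde}) reads $f(u,s_*)=F(u,s_*)\,w'(u)/w(u)$. Hence $F(u,s_*)=F(1,s_*)\,w(u)$. The probability measures $u^{-1}\int_0^u\rho(v,\cdot)\,\rmd v$ have uniformly bounded means, by Lemma~\ref{l:identity}(i). So Jensen's inequality gives $F(u,s_*)\geq cu$, and therefore
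\begin{equation}\label{e:w}
u\leq Cw(u),\qquad u>0.
\end{equation}

By (\ref{e:alpha}), the function $\alpha(1-\psi(s))/s$ has a simple pole with residue $1$ at $s_*$. Thus there is a function $\zeta$, analytic near $s_*$ and with a simple zero at $s_*$, such that
\begin{equation}\label{e:zeta}
\frac{\zeta'(s)}{\zeta(s)}=\frac{\alpha(1-\psi(s))}{s}.
\end{equation}
We use $\zeta$ as a local coordinate and write $G(u,s)=\sum_{j\geq1}c_j(u)\zeta(s)^j$, on a neighborhood of $s_*$ which does not depend on $u$. The $c_j$ are contour integrals of $G=gF$. They are therefore locally absolutely continuous, and $|c_j(u)|\leq C_ju$. Since $f=\psi\,\partial_uG$, equation (\ref{e:pde}) takes the form
$$\partial_uG=\frac{w'}{w}\cdot\frac{\zeta}{\zeta'}\,\partial_sG.$$
This means that $c_j'=jc_jw'/w$ almost everywhere, so $c_j(u)=c_j(1)w(u)^j$. But by (\ref{e:w}), $w(u)\to\infty$ and $c_j(u)=O(w(u))$ as $u\to\infty$. Hence $c_j=0$ for all $j\geq2$.

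We conclude that $G(u,s)=w(u)G(1,s)$, first near $s_*$ and then on $\Omega$. Setting $s=0$ shows that $w(u)=u$. Write $G(s)=G(1,s)$ and $f(s)=F(1,s)$. Then $f(s)=\E e^{-sU}$ for some $U\geq1$ with $\E e^{\kappa U}<\infty$, and we have shown that
\begin{equation}\label{e:limits}
\frac{Q_n(u)}{a_n}\to u^{-1/\alpha},\qquad G_n(u,s)\to u\,G(s).
\end{equation}
Near $s_*$ the function $G$ is a multiple of $\zeta$. So (\ref{e:zeta}) and $f=\psi G$ show that $G$ satisfies (\ref{e:ode}) there, and hence on $\Omega$. Comparing Taylor coefficients at the origin gives
$$(1-\alpha)G'(0)=\alpha\,\E U,\qquad(2-\alpha)G''(0)=-\alpha\,\E U^2.$$
By Lemma~\ref{l:identity}(ii) this forces $\alpha<1$ in case (a) and $1<\alpha<2$ in case (b). By Lemma~\ref{l:transform}, $G$ is the function (\ref{e:G}) associated with $(\alpha,U)$.

The law of $R$ determines $s_*$, which is $-\lambda$ in case (a) and the only positive pole of $\psi$ in case (b). It then determines $\alpha$ by (\ref{e:alpha}). Near the origin it determines $G$, through $sG'=\alpha(1-\psi)G$ and $G(0)=1$, and finally $f=\psi G$. Thus the limits do not depend on the subsequence, and (\ref{e:limits}) holds along the full sequence.

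\emph{Step 4: functional convergence.} Take $j_n\sim tk$ independent copies $(\xi_i,Y_i)$ of $(\xi,Y)$, where $t\in(0,1]$. For $s\in i\RR$ and $u=x^{-\alpha}$, relation (\ref{e:limits}) yields
$$\E\Big[e^{-s\sum_iY_i/a_n};\,\min_i\xi_i>u\Big]=\Big(1-\frac{G_n(u,sQ_n(u)/a_n)}{k}\Big)^{j_n}\to e^{-tx^{-\alpha}G(sx)}.$$
The largest block maximum is $Q_n(\min_i\xi_i)$. By (\ref{e:hybrid}) and (\ref{e:limits}), the sum and the maximum of these blocks, divided by $a_n$, converge jointly in distribution to $(V(t),W(t))$.

Now split $\{1,\ldots,n\}$ into $k$ blocks of length $r$, each followed by a gap of length $l$, and fewer than $k$ remaining indices. By (\ref{e:gaps}) the blocks may be treated as independent, and the sum of $X_i+\mu$ over the indices outside the blocks is $o_{\PP}(a_n)$. A block containing a given index $\floor{nt}$ is negligible as well. Indeed, $\max_{i\leq r}|\oS_i|\leq|Y|+\Delta_r=o_{\PP}(a_n)$ by (\ref{e:negl}), and $M=o_{\PP}(a_n)$ by (\ref{e:limits}). Applying the previous paragraph to disjoint time intervals, we obtain convergence of the finite-dimensional distributions of $L_n$ to those of $L^{\alpha,U}$.

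Relation (\ref{e:tight}) is trivial in case (a). In case (b), tightness of $M_n/a_n$ and the third inequality in (\ref{e:down}) give $d_n\leq Ca_n$. For large $n$, $\omega^-_\delta(V_n)$ is at most the maximum of $\lceil1/\delta\rceil$ variables distributed as $\Delta_{\lceil3n\delta\rceil}/a_n$. By the first two inequalities in (\ref{e:down}),
$$\limsup_{n\to\infty}\PP(\omega^-_\delta(V_n)>\epsilon)\leq C\delta^{-1}\exp(-c\,\epsilon\,\delta^{-\gamma})\to0\qquad\text{as }\delta\to0.$$
Hence $L_n\dto L^{\alpha,U}$ in the weak $M_1$ topology, and $R\eqd R^{\alpha,U}$.

The tail estimate in case (a) is now Lemma~\ref{l:tail}. In case (b), $V$ is a centered $\alpha$--stable process without negative jumps, so $\PP(R<0)=\PP(V(1)<0)=1/\alpha$ (see~\cite[Section VIII.1]{Be96}).
\end{proof}

For finitely dependent sequences the uncentered case takes a simpler form.

\begin{cor}\label{c:mdep}
Let $(X_n)$ be a strictly stationary sequence of nonnegative unbounded random variables with $\phi(m)=0$ for some $m$, and let $\mu=0$. Then $S_n/M_n$ converges in distribution to an unbounded random variable if and only if $L_n\dto L^{\alpha,U}$ in the weak $M_1$ topology for some $a_n$, some $\alpha\in(0,1)$ and some $U$.
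\end{cor}

\begin{proof}
The ``if'' part follows from (\ref{e:repr}). For the other part it is enough to show that $\lambda(R)=\infty$ implies that $R$ is bounded. Every $\kappa$ satisfies (\ref{e:kappa}), so by a diagonal argument Lemma~\ref{l:identity} holds with $\Omega=\mathbb{C}$. If $\lambda(R)=\infty$, then $G(1,\cdot)=F(1,\cdot)/\psi$ is positive and concave on $\RR$, hence equal to $1$. So $\psi=F(1,\cdot)$, and $R$ has the limit law of $Y/M$ given $\xi\leq1$. In the proof of Lemma~\ref{l:bounds} we now have $k\PP(J\geq2)\leq kp^2\to0$. Therefore (\ref{e:YJ}) shows that $R\leq m+2\delta$ almost surely.
\end{proof}

\section{Examples}\label{s:ex}

We first explain why the conclusion of Theorem~\ref{t:main} concerns $L_n$ and not the tail of $X_1$. We then show that the rate in case (a) cannot be relaxed.

\begin{ex}(An irregular marginal tail).
Let $(Z_n)$ be i.i.d.~with $\PP(Z_1>z)=z^{-\alpha}$ for $z\geq1$, where $\alpha\in(0,1)$. Let $c(z)=1$ if $\floor{\log_4z}$ is even and $c(z)=1/2$ otherwise, and put
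$$X_n=Z_n+c(Z_{n-1})Z_{n-1}+(1-c(Z_{n-2}))Z_{n-2}.$$
Then $\phi(3)=0$, $S_n=2\sum_{i\leq n}Z_i+O_{\PP}(1)$ and $M_n=\max_{i\leq n}Z_i+o_{\PP}(n^{1/\alpha})$. So Corollary~\ref{c:mdep} applies, with $U=2$. The tail of $X_1$ is asymptotic to the sum of the tails of its three independent terms. This sum is $x^{-\alpha}$ times a nonconstant periodic function of $\log x$, so $X_1$ is not regularly varying.
\end{ex}

\begin{ex}\label{ex:many}(One ratio law for an interval of indices).
Let $\alpha\in(0,1)$ and $1\leq U\leq b$ for a constant $b$. Put $R=R^{\alpha,U}$ and $\lambda=\lambda(R)$. Here $G$ is entire, and it is concave and strictly increasing on $\RR$. It thus has a unique real zero, which by (\ref{e:repr}) is $-\lambda$, and $0<\lambda<\infty$. For $\beta\in(0,\alpha)$ define
$$U_\beta=U+\sigma(\Gamma_{1-\beta/\alpha}),$$
with independent ingredients as in (\ref{e:repr}). Then $U_\beta\geq1$ is atomless and stochastically smaller than $R$, and its law is weakly continuous in $\beta$. Its Laplace transform is $f_\beta=fG^{\beta/\alpha-1}$. By (\ref{e:ode}), the function $G_\beta=G^{\beta/\alpha}$ satisfies $sG_\beta'=\beta(G_\beta-f_\beta)$ near the origin. Since $f_\beta/G_\beta=f/G$, Lemma~\ref{l:transform} gives
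\begin{equation}\label{e:same}
R^{\beta,U_\beta}\eqd R^{\alpha,U}\qquad\text{for every }\beta\in(0,\alpha).
\end{equation}
For $U=1$ this is reminiscent of Pitman's fragmentation of one Poisson--Dirichlet law into another of larger index~\cite{Pi99}. In that case $R$ has Darling's law, and $\lambda$ is the root of
$$\int_0^1(e^{\lambda x}-1)\,\alpha x^{-\alpha-1}\,\rmd x=1.$$
This root takes every value in $(0,\infty)$ as $\alpha$ runs through $(0,1)$.
\end{ex}

Relation (\ref{e:same}) allows the index of a sequence to drift slowly without affecting the ratio.

\begin{thm}\label{t:counter}
Let $\alpha\in(0,1)$, $1\leq U\leq b$, $R=R^{\alpha,U}$, $\lambda=\lambda(R)$ and $0<\beta_1\leq\beta_2<\alpha$. There is a strictly stationary sequence of nonnegative unbounded random variables such that
$$\phi(m)\leq e^{-\lambda(m-b-2)}\quad\text{for all }m,\qquad\frac{S_n}{M_n}\dto R,$$
and, for suitable $a_n$, the subsequential limit laws of $(S_n,M_n)/a_n$ are exactly those of $L^{\beta,U_\beta}(1)$, $\beta\in[\beta_1,\beta_2]$. If $\beta_1<\beta_2$, then neither $S_n$ nor $M_n$ has a nondegenerate limit law under any affine normalization.
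\end{thm}

\begin{proof}
\emph{Step 1: a hazard bound.} Let $h_\beta(x)=-\log\PP(U_\beta>x)$ for $x\geq0$. This function is jointly continuous in $(\beta,x)$. We claim that
\begin{equation}\label{e:hazard}
h_\beta(x+y)-h_\beta(x)\geq\lambda(y-b),\qquad x,y\geq0.
\end{equation}
Let $\tau(x)$ be the first time at which $U+\sigma(\cdot)$ exceeds $x$, and put $\chi(t)=\PP(\Gamma_{1-\beta/\alpha}>t)$. Then $\PP(U_\beta>x)=\E\chi(\tau(x))$. Since the shape parameter is less than $1$, we have $\chi(t+t')\leq e^{-t'}\chi(t)$. At time $\tau(x)$ the process $U+\sigma(\cdot)$ is at most $x+b$. The strong Markov property and optional stopping for the martingale $e^{\lambda\sigma(t)-t}$ then show that the conditional expectation of $e^{-(\tau(x+y)-\tau(x))}$, given the past at $\tau(x)$, is at most $e^{-\lambda(y-b)}$. This proves (\ref{e:hazard}).

Write $h_\beta=A_\beta+B_\beta$, where $B_\beta(x)=\max_{0\leq z\leq x}(h_\beta(z)-\lambda z)$. Both parts are continuous and vanish on $[0,1]$. Both are nondecreasing, because the increments of $B_\beta$ do not exceed those of $h_\beta$. By (\ref{e:hazard}),
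\begin{equation}\label{e:A}
\lambda(x-b)\leq A_\beta(x)\leq\lambda x.
\end{equation}

\emph{Step 2: the sequence.} For $z\geq1$ let
$$\beta(z)=\frac{\beta_1+\beta_2}{2}+\frac{\beta_2-\beta_1}{2}\sin\log\log(ez),\qquad \PP(Z>z)=\exp\Big(-\int_1^z\frac{\beta(y)}{y}\,\rmd y\Big).$$
Let $\ldots<t_0\leq0<t_1<\ldots$ be a Poisson process on $\RR$ with rate $\lambda$. Mark each $t_i$ independently with a copy $Z_i$ of $Z$ and an independent standard exponential variable $E_i$. Define
$$U_i=\inf\big\{x\geq0:\ A_{\beta(Z_i)}(x)\geq\lambda(t_{i+1}-t_i)\ \text{ or }\ B_{\beta(Z_i)}(x)\geq E_i\big\}.$$
The pairs $(Z_i,U_i)$, $i\geq1$, are i.i.d., and given $Z_i=z$ the variable $U_i$ has the law of $U_{\beta(z)}$. For all $i$ we have $1\leq U_i\leq t_{i+1}-t_i+b$, by (\ref{e:A}). Also by (\ref{e:A}), $U_i\wedge x$ is a function of $Z_i$, $E_i$ and $(t_{i+1}-t_i)\wedge x$. Put
$$X_n=\sum_{i:\,t_i\leq n}Z_i\,\min\big\{1,\,(U_i-n+\lceil t_i\rceil)^+\big\},\qquad n\in\mathbb{Z}.$$
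The point $t_i$ thus starts, at time $\lceil t_i\rceil$, a cluster with maximum $Z_i$ and sum $Z_iU_i$. It can contribute to $X_n$ only if
\begin{equation}\label{e:active}
t_i\leq n\quad\text{and}\quad t_{i+1}>n-b-1.
\end{equation}
So the sum is finite, and $(X_n)$ is strictly stationary.

The past $(X_n)_{n\leq0}$ is a function of the marked points in $(-\infty,1]$. For $m>b+2$ let $H$ be the event that there is a point in $(1,m-b-1]$. By (\ref{e:active}), on $H$ the future $(X_n)_{n\geq m}$ is a function of the marked points in $(1,\infty)$. If $A$ and $B$ are events of the past and of the future respectively, then each of $H$ and $B\cap H$ is independent of $A$. Hence
$$|\PP(B\,|\,A)-\PP(B)|=|\PP(B\setminus H\,|\,A)-\PP(B\setminus H)|\leq1-\PP(H)=e^{-\lambda(m-b-2)}.$$
For $m\leq b+2$ the bound on $\phi(m)$ is trivial.

\emph{Step 3: the limits.} For large $n$ define $a_n$ by $\lambda n\PP(Z>a_n)=1$. Then
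\begin{equation}\label{e:potter}
\lambda n\,\PP(Z>xa_n)\leq x^{-\beta_2},\qquad0<x\leq1.
\end{equation}
The total contribution of the points $t_i\leq n$ to $X_{n+1},X_{n+2},\ldots$ is finite, and its law does not depend on $n$. Therefore
$$S_n=\sum_{0<t_i\leq n}Z_iU_i+O_{\PP}(1).$$
The number $N$ of points satisfying (\ref{e:active}) at a given time $j$ is one plus a Poisson variable, and it is independent of the marks. If $X_j$ exceeds the largest of their marks $Z_i$ by more than $\epsilon a_n$, then two of these marks exceed $\epsilon a_n/N$. By (\ref{e:potter}) this has probability at most $C_\epsilon n^{-2}\E N^4$. A union bound over $j\leq n$ gives
$$M_n=\max_{0<t_i\leq n}Z_i+o_{\PP}(a_n).$$

Take a subsequence along which $\beta(a_n)\to\beta$. Then $\beta(xa_n)\to\beta$ locally uniformly in $x>0$. Hence, on each set $(\epsilon,\infty)\times[1,\infty)$,
$$\lambda n\,\PP\big((Z_1/a_n,U_1)\in(\rmd x,\rmd y)\big)\to\beta x^{-\beta-1}\rmd x\;\PP(U_\beta\in\rmd y)$$
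weakly. The number of points in $(0,n]$ is $\lambda n+o_{\PP}(n)$. So the pairs $(Z_i/a_n,U_i)$ with $0<t_i\leq n$ and $Z_i>\epsilon a_n$ converge to a Poisson process with this intensity. For the remaining terms, (\ref{e:potter}) gives
$$\frac{\lambda n}{a_n}\,\E[Z_1U_1;\,Z_1\leq\epsilon a_n]\leq\E R\int_0^\epsilon x^{-\beta_2}\,\rmd x,$$
which tends to zero with $\epsilon$, uniformly in $n$. It follows that $(S_n,M_n)/a_n\dto L^{\beta,U_\beta}(1)$ along the subsequence.

Every subsequence contains one of this kind, so (\ref{e:same}) shows that $S_n/M_n\dto R$ along the full sequence. Since $a_n\to\infty$ and $a_{n+1}/a_n\to1$, the limit points of $\beta(a_n)$ fill $[\beta_1,\beta_2]$. Stable laws with different indices are of different types, and so are Fr\'echet laws with different indices. The last assertion therefore follows from the convergence of types theorem.
\end{proof}

\end{document}
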